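# A Short Proof of Eick's Monotonicity Theorem for the Two-Armed Bandit With Delayed Responses

Claude

*Autonomous unpublished manuscript*

## Summary

Patients are assigned in turn to one of two arms, and the lifetimes of earlier patients may still be censored when an assignment is made. Lifetimes on arm x are geometric with an unknown parameter. Those on arm y have known mean $\kappa$. Eick proved that the advantage of starting with x is monotone in the state, provided each discount factor is at least the sum of all later ones. This paper derives the theorem from one inequality, obtained by making the same selections in two coupled bandits. The proof uses no dynamic programming and no induction or limit on the horizon, and it needs the condition only for the first discount factor. A separate example shows that a nonincreasing discount sequence is not enough.

## 1. Introduction

### 1.1. The Delayed Response Model

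The model is that of Eick (1985a, 1985b, 1988). Patient $j$ arrives at time $j-1$, called stage $j$, and would live for time $X_j$ on arm x or $Y_j$ on arm y. Given $\theta\in(0,1)$, the $X_j$ are independent with mass function $(1-\theta)\theta^t$, $t=0,1,\dots$, and mean $m(\theta)=\theta/(1-\theta)$. The $Y_j$ have known mean $\kappa$ and are independent of one another and of $\theta,X_1,X_2,\dots$.

Fix a prior $\mu$ on $(0,1)$. After $s$ patient-periods of survival and $f$ failures on x, the distribution of $\theta$ is $(s,f)\mu$, whose density with respect to $\mu$ is proportional to $\theta^s(1-\theta)^f$. Any real $s$ and $f$ with $\int\theta^s(1-\theta)^{f-1}d\mu<\infty$ are allowed. This condition makes the expected lifetime finite, and it persists when $s$ or $f$ increases.

A *state* is $z=(s,f,p,\kappa)$, where $p\in\{0,1,\dots\}$ counts the patients still alive on x (the *information bank*). The immediate advantage of x is
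$$d(z)=E[m(\theta)\mid(s,f)\mu]-\kappa .$$

The *discount sequence* $A=(\alpha_1,\alpha_2,\dots)$ is nonnegative and summable, with tails $\gamma_j=\sum_{i\ge j}\alpha_i$. Put $a_j=1$ if patient $j$ receives x and $a_j=0$ otherwise. A *strategy* chooses $a_j$ from the data available at time $j-1$, and its *worth* is
$$W=E\sum_{j\ge1}\alpha_j\{a_jX_j+(1-a_j)Y_j\}.$$
Let $\Delta(z)$ be the supremum of $W$ over strategies with $a_1=1$, minus the supremum over strategies with $a_1=0$. Arm x is *optimal* when $\Delta\ge0$, and arm y when $\Delta\le0$. In Eick's notation, $\Delta(z)$ is $\Delta((s,f)\mu,p;\kappa;A)$.

### 1.2. Summary of Results

Theorem 3.1 of Eick (1985b) gives the monotonicity of $\Delta$ when $\alpha_j\ge\gamma_{j+1}$ for every $j$. Theorem 3.1 below has all of its conclusions, including the strict ones, and assumes this only for $j=1$. Section 2 records two elementary identities. Section 3.1 proves the theorem without using any of Eick's results. Section 3.2 contains the example and is not needed for the proof.

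Eick's argument extends a recursion of Berry (1972) for the positive and negative parts of $\Delta$, and proceeds by induction on the horizon. Yu (2011, Proposition 1) uses the same method for immediate responses. Caro and Yoo (2010) use coupling to prove indexability when delayed responses do not cross over; here a later patient can fail before an earlier one.

My tools are standard: Chebyshev's covariance inequality and the coupling of stochastically ordered chains (see Kamae, Krengel, and O'Brien, 1977). The forms needed are proved below. The stochastic monotonicity of $\theta$ and of the bank size also underlies Eick's proof, as does the fact that the selections determine $f+p$. The quantity $(\alpha_1-\gamma_2)d$ is the leading term of his recursion.

## 2. The Δ-Function

### 2.1. Transitions

Suppose selection $a\in\{0,1\}$ is made in state $z$. Then $p+a$ patients are at risk on x, and the number $K$ who survive the period is binomial $(p+a,\theta)$ given $\theta$. Let $F(\cdot\mid z,a)$ be the distribution function of $K$ when $\theta\sim(s,f)\mu$. The next state is
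$$(s+K,\; f+p+a-K,\; K,\; \kappa). \tag{2.1}$$
Thus the *record* $(a_1,K_1,a_2,K_2,\dots)$ determines the successive states $z_1=z,z_2,\dots$.

I allow strategies to use independent randomization. This changes neither supremum in $\Delta$, since conditioning on the randomizing device leaves a nonrandomized strategy. Observations on y can serve only as such a device, so they are omitted from the record.

### 2.2. A Formula for Δ

Given the record up to and including $a_j$, the conditional mean of $X_j-\kappa$ is $d(z_j)$. This has two consequences. First, under every strategy,
$$E\,d(z_j)=E X_j-\kappa=d(z). \tag{2.2}$$
Second, $W=\kappa\gamma_1+G$, where the *gain* $G$ is the finite quantity
$$G=\sum_{j\ge1}\alpha_jE[a_j\,d(z_j)]. \tag{2.3}$$
The term $\kappa\gamma_1$ cancels in $\Delta$, so
$$\Delta(z)=\sup_{a_1=1}G-\sup_{a_1=0}G. \tag{2.4}$$

## 3. Characterization of the Optimal Arm

### 3.1. Monotonicity

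For states $z=(s,f,p,\kappa)$ and $z'=(s',f',p',\kappa')$, write $z\preceq z'$ if
$$s\le s',\qquad p\le p',\qquad f+p\ge f'+p',\qquad \kappa\ge\kappa'.$$

**Theorem 3.1.** *For every $\mu$ and $A$, and all states $z\preceq z'$,*
$$\Delta(z')-\Delta(z)\;\ge\;(\alpha_1-\gamma_2)\{d(z')-d(z)\}. \tag{3.1}$$
*If $\alpha_1\ge\gamma_2$, then for each $p$ the function $\Delta$ is nondecreasing in $s$ and nonincreasing in $f$ and $\kappa$, and*
$$\Delta(s,f,p+1,\kappa)\ge\Delta(s,f+1,p,\kappa). \tag{3.2}$$
*If $\alpha_1>\gamma_2$ and $\mu$ is not a point mass, all four conclusions hold strictly.*

The proof uses two lemmas. Lemma 3.2 keeps two states in order for one period, and Lemma 3.3 lets two bandits share their selections.

For $0<u<1$, define the quantile
$$Q(z,a,u)=\min\{k: F(k\mid z,a)\ge u\},$$
and let $T(z,a,u)$ be the state (2.1) with $K=Q(z,a,u)$.

**Lemma 3.2.** *Suppose $z\preceq z'$.*

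*(a) $d(z)\le d(z')$, strictly if $z\ne z'$ and $\mu$ is not a point mass.*

*(b) $T(z,a,u)\preceq T(z',a,u)$ for all $a$ and $u$.*

**Proof.** Write $E$ and $E'$ for expectation under $(s,f)\mu$ and $(s',f')\mu$. The density of the second distribution with respect to the first is
$$L(\theta)\propto\theta^{s'-s}(1-\theta)^{f'-f}.$$
It is nondecreasing, because $s'\ge s$ and $f-f'\ge p'-p\ge0$. Let $h$ be nondecreasing and integrable under both distributions. For independent $\theta,\eta\sim(s,f)\mu$,
$$E'h-Eh=\tfrac12E\big[\{h(\theta)-h(\eta)\}\{L(\theta)-L(\eta)\}\big]\ge0. \tag{3.3}$$

Taking $h=m$ gives $d(z)\le d(z')$. Since $f=f'$ forces $p=p'$, distinct states have either $\kappa>\kappa'$ or $(s,f)\ne(s',f')$. In the first case $d(z)<d(z')$. In the second, both $m$ and $L$ are strictly increasing, so (3.3) is strict unless $\mu$ is a point mass. This proves (a).

Now take $h(\theta)=P\{\mathrm{Bin}(p+a,\theta)>k\}$, which is nondecreasing in $\theta$ and in $p$. Then
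$$1-F(k\mid z,a)=Eh\le E'h\le1-F(k\mid z',a)$$
for all $k$, so $Q(z,a,u)\le Q(z',a,u)$. The order compares the quantities $s$, $p$, $f+p$, $\kappa$, and (2.1) replaces them by $s+K$, $K$, $f+p+a$, $\kappa$. All four inequalities are therefore preserved. □

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. A *plan* is a sequence $\sigma=(a_1,a_2,\dots)$ with values in $\{0,1\}$, where $a_1$ is constant and $a_j$ is a measurable function of $U_1,\dots,U_{j-1}$. Any plan can be run from any state $z$, by setting
$$z_1=z,\qquad K_j=Q(z_j,a_j,U_j),\qquad z_{j+1}=T(z_j,a_j,U_j).$$
Write $G(z,\sigma)$ for the resulting sum (2.3).

**Lemma 3.3.** *For every initial state, (2.2) holds for all plans, and the suprema in (2.4) may be taken over plans.*

**Proof.** Run a plan from $z$. Since $U_j$ is independent of $(a_1,K_1,\dots,a_j)$, the conditional distribution of $K_j$ given these variables is $F(\cdot\mid z_j,a_j)$, just as in the bandit. Consider the strategy that selects x at stage $j$ with probability
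$$P\{a_j=1\mid a_1,K_1,\dots,a_{j-1},K_{j-1}\},$$
computed under the plan. The two records have the same successive conditional distributions, and hence the same law. So the plan satisfies (2.2) and has the gain of a strategy with the same first selection.

Conversely, applying a nonrandomized strategy to the successively generated $K_j$ defines a plan. Its record has the same law as that of the strategy, so the gains agree. □

**Proof of Theorem 3.1.** Put $\delta=d(z')-d(z)$. Run one plan $\sigma$ from both $z$ and $z'$, using the same $U_j$ and therefore the same selections. By Lemma 3.2(b), $z_j\preceq z'_j$ for all $j$. By Lemma 3.2(a) and (2.2), the differences $D_j=d(z'_j)-d(z_j)$ satisfy
$$D_j\ge0,\qquad ED_j=\delta .$$
Hence the $j$th term of
$$G(z',\sigma)-G(z,\sigma)=\sum_{j\ge1}\alpha_jE[a_jD_j]$$
lies between $0$ and $\alpha_j\delta$. The first term equals $a_1\alpha_1\delta$, so
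$$
\begin{aligned}
G(z',\sigma)&\ge G(z,\sigma)+\alpha_1\delta &&\text{if } a_1=1,\\
G(z',\sigma)&\le G(z,\sigma)+\gamma_2\delta &&\text{if } a_1=0.
\end{aligned}
$$
Take suprema over plans in each line and subtract. By Lemma 3.3, the result is (3.1).

Each of the following moves a state strictly upward in the order: increasing $s$, decreasing $f$, decreasing $\kappa$, and replacing $(f+1,p)$ by $(f,p+1)$. The remaining assertions follow from (3.1) and Lemma 3.2(a). □

The boundary between the two decision regions can now be read off.

**Corollary 3.4.** *Suppose $\alpha_1>\gamma_2$. For each $(s,f,p)$ there is a unique $\kappa^*>0$ at which both arms are optimal. Only x is optimal for $\kappa<\kappa^*$, and only y for $\kappa>\kappa^*$.*

**Proof.** The gain of each plan is affine in $\kappa$ with slope in $[-\gamma_1,0]$, so $\Delta$ is continuous in $\kappa$. At $\kappa=0$, both suprema are attained by using x from stage 2 onward, so $\Delta=\alpha_1d(z)>0$. By (3.1), $\Delta$ decreases strictly to $-\infty$ as $\kappa$ increases. □

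### 3.2. Nonincreasing Discount Sequences

Eick (1985b) conjectures an extension of his theorem to all nonincreasing discount sequences. The monotonicity of $\Delta$ does not extend that far.

**Example 3.5.** *Let $\alpha_j=1$ for $j\le n$ and $\alpha_j=0$ for $j>n$. Let $\mu$ put mass $1/2$ on each of $q=0.9$ and $r\in(q,1)$. If $n$ is large, and $r$ is then close enough to $1$, the function $\Delta(0,0,1,\kappa)$ fails to be nonincreasing in $\kappa$.*

**Proof.** Write $\kappa=\{\rho\,m(q)+m(r)\}/(1+\rho)$, which is decreasing in $\rho>0$. If $N$ counts the selections of x in the first $n$ stages, then
$$G=\frac{m(r)-m(q)}{2(1+\rho)}\,\big\{\rho E[N\mid\theta=r]-E[N\mid\theta=q]\big\}.$$
Let $\Phi_r(\rho)$ be the maximum of the expression in braces with $a_1=1$, minus its maximum with $a_1=0$. Each maximum is over finitely many polynomials in $r$, so $\Phi_r\to\Phi_1$ as $r\to1$. It suffices to show that $\Phi_1$ is a positive constant on $0.39\le\rho\le0.42$. For $r$ near 1, $\Delta$ is then larger at $\rho=0.39$ than at $\rho=0.42$.

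When $r=1$, a failure reveals that $\theta=q$, and y is best from then on. The problem is therefore to choose a fixed sequence, used until the first failure, that maximizes $\sum_{j\le n}a_j(\rho-q^{s_j})$. Here $(s,p)$ starts at $(0,1)$ and moves to $(s+p+a,\,p+a)$.

With $k$ stages left, using x throughout yields $k\rho-q^sB_k(p)$, where
$$B_k(p)=\sum_{t=0}^{k-1}q^{pt+t(t+1)/2}.$$
Using y once and x thereafter changes this yield by $H-\rho$, where
$$H=q^s\{B_k(p)-q^pB_{k-1}(p)\}.$$
Since $B_k(p)=1+q^{p+1}B_{k-1}(p+1)\le1+q^pB_{k-1}(p)$, we have $H\le q^s<0.388$ whenever $s\ge9$.

States with $s\le8$ occur by time 8 and have $p\le3$. For these, $H\to q^s(1-q^p)B_\infty(p)$ as $n\to\infty$. To four decimals, $B_\infty(1)=3.2360$, $B_\infty(2)=2.7605$ and $B_\infty(3)=2.4149$. The following table covers all such states reachable after time 0.

| State | Limit of $H$ |
|---|---|
| $p=1,\ s\ge1$ | less than $0.292$ |
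| $p=2,\ s=2$ | greater than $0.424$ |
| $p=2,\ s\ge3$ | less than $0.383$ |
| $p=3,\ s\ge5$ | less than $0.387$ |

For large $n$, backward induction now shows that x is best at every state reachable after time 0, except $(2,2)$, where y is best. That state occurs only at time 1, after an initial x. The two maximizing sequences are thus xyxx⋯ and yxxx⋯. Each contains $n-1$ selections of x, so $\rho$ cancels:
$$\Phi_1(\rho)=qB_{n-1}(1)-1-q^4B_{n-2}(2).$$
This tends to $0.101\ldots>0$ as $n\to\infty$. □

## 4. Discussion

The proof in Eick (1985b) expands $\Delta$ into a series in the positive and negative parts of all later $\Delta$-functions (his Theorems 2.4–2.6). It establishes monotonicity and (3.2) by a joint induction on the horizon, and reaches infinite horizons by continuity. It draws on Eick (1985a) for bounds, continuity and stochastic monotonicity. The induction is applied to every tail of $A$, which is why a condition is imposed at every $j$. This comparison is with the report; I have not had access to the full text of the 1988 journal version.

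The proof here never examines $\Delta$ after the first stage. An improvement of the state that raises $d$ by $\delta$ adds at least $\alpha_1\delta$ to the gain of every plan starting with x. It adds at most $\gamma_2\delta$ to the gain of every plan starting with y. This one comparison covers all four monotonicity statements, their strict forms, and both finite and infinite horizons.

Example 3.5 concerns the size of $\Delta$ and not its sign. It leaves open whether a single break-even value $\kappa^*$ exists for every nonincreasing discount sequence.
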